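# Chebyshev Approximation of Recurrent Language Models by Finite State Machines: The Optimal Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to study a recurrent language model (RNN-LM) is to extract a finite state machine that gives every string nearly the same weight. Earlier work determined how hard it is to measure the Chebyshev distance between the network and a given machine. We ask how many states the machine needs for this distance to be at most $\varepsilon$, and whether deterministic, probabilistic and weighted automata (PDFA, PFA, WFA) differ in this respect.

(a) For general weighted languages in finite support, every $f:\{0,1\}^n\to\mathbb R$ is within $\varepsilon$ of a layered WFA of width $\tilde O(\sqrt n\,\|f\|_2/\varepsilon)$. Listing the large values may take width $(\|f\|_2/\varepsilon)^2$.

(b) For consistent language models whose string length has finite variance, the worst-case number of states is $\tilde\Theta(\varepsilon^{-1})$ for PDFAs and PFAs, and $\tilde\Theta(\varepsilon^{-2/3})$ for WFAs. The WFA can be extracted by a randomized polynomial-time procedure. Neither exponent can be lowered, even for ReLU networks with four neurons.

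**Keywords:** Recurrent Neural Networks, Weighted Automata, Chebyshev Distance, State Complexity.

## 1 Introduction

A trained recurrent network is difficult to inspect, and much effort has gone into replacing it by a finite state machine with similar behaviour. For language models, extraction methods fall into two families.

- **Probabilistic machines.** The output is a PDFA or a PFA, and so is itself a language model [3, 4].
- **Weighted machines.** The output is a WFA with arbitrary real weights, which is only required to estimate the probability of each string [5, 6, 8].

Marzouk and de la Higuera [1] studied the cost of checking such an extraction. They showed that equivalence with a ReLU RNN-LM is undecidable for PDFAs, PFAs and WFAs alike. For consistent networks they turned to the Chebyshev distance, which is the largest error on any single string. They proved that approximating its value for a given PFA is decidable, and NP-hard in finite support.

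In those problems the automaton is part of the input. We ask when a good automaton exists. *How many states does it take to come within Chebyshev distance $\varepsilon$ of a consistent language model, and does the class of automata matter?*

A pruned prefix tree gives a PDFA with $O(1/\varepsilon)$ states. To our knowledge, no better general bound was known for any of the three classes. The bound looks optimal, since a model can give probability $2\varepsilon$ to each of $1/(2\varepsilon)$ unrelated strings. We show that it is optimal for probabilistic machines but not for weighted ones. For models whose string length has finite variance, the worst-case numbers of states are as follows.

| Class | Upper bound | Lower bound |
|---|---|---|
| PDFA, PFA | $O(\varepsilon^{-1})$ | $\tilde\Omega(\varepsilon^{-1})$ |
| WFA | $O\big((\varepsilon^{-1}\log\varepsilon^{-1})^{2/3}\big)$ | $\tilde\Omega(\varepsilon^{-2/3})$ |

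The main result is the upper bound for WFAs (Theorem 5.2). It applies to every RNN-LM with a bounded activation function, and to GRUs and LSTMs.

Section 2 reviews related work and Section 3 fixes notation. Section 4 treats general weighted languages in finite support, and Section 5 treats consistent language models.

## 2 Related works

Our question meets two lines of research. The first asks how well small automata can approximate a language model. The second asks how well arrays of low rank can approximate a given array, entry by entry.

### 2.1 Approximation of language models by automata

Chen et al. [2] introduced the model of RNN-LMs used in [1] and here. Weiss et al. [3] extract PDFAs by queries, and Suresh et al. [4] minimize the Kullback–Leibler divergence over a given topology. Ayache et al. [5] and Okudono et al. [6] extract WFAs.

Guarantees for WFAs have mostly come from the singular values of the Hankel matrix. Balle et al. [7] bound the $\ell^2$ error of a truncation. Lacroce et al. [8, 9] obtain optimal or asymptotically optimal approximations in spectral norm over a one-letter alphabet. We show at the end of Section 5 that no argument through these two norms can give an exponent below $1$.

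### 2.2 Entrywise approximation of matrices and tensors

Random projections approximate a matrix entrywise with rank proportional to $\varepsilon^{-2}$ times the square of a factorization norm, up to a logarithm; see Alon et al. [11]. Budzinskiy [12] extends this $\varepsilon^{-2}$ bound to tensor trains, which are our layered automata. For a single matrix, a bound linear in $\|f\|_2/\varepsilon$ follows quickly by first setting aside the heavy rows. This does not give an automaton, because the approximate rank of a Hankel matrix can be exponentially smaller than the number of states required (Proposition 4.7).

We use several known ideas.

- Treating the largest values separately and charging the error to the $\ell^2$ norm of the rest comes from Count-Sketch [13]. Similar square-root gains occur in sparse trigonometric approximation [14].
- Random rotations were used as fingerprints in automata by Ambainis and Freivalds [15].
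- Random projections built one tensor factor at a time appear in [16, 17].
- Our lower bounds use the trace inequality for perturbed identity matrices [10].

What we add is a two-sided sketch in which each string is cut at its own position, together with an analysis that controls all strings and all cuts at once.

## 3 Definitions and Notations

Let $\Sigma$ be a finite alphabet and $\#\notin\Sigma$ an end marker. For a string $w$ of length $n$, write $w_{:t}=w_1\cdots w_t$ and $w_{t:}=w_{t+1}\cdots w_n$. Logarithms are in base 2, and a tilde hides logarithmic factors. For matrices, $\langle\cdot,\cdot\rangle$ is the entrywise inner product, $\|\cdot\|_F$ is its norm, and $\|\cdot\|_{op}$ is the operator norm.

**Weighted languages.** A weighted language is a map $f:\Sigma^*\to\mathbb R$. It is *consistent* if it is a probability distribution. The Chebyshev distance is $d_\infty(f,g)=\sup_w|f(w)-g(w)|$. We put
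$$L(f)=\sum_w|f(w)|(|w|+1),\qquad V(f)=\sum_w|f(w)|(|w|+1)^2 .$$
For consistent $f$, the quantity $V(f)$ is finite exactly when the string length has finite variance.

**Definition 3.1** ([2, 1]). A first-order RNN-LM $R$ has an initial hidden vector and the update $h(xa)=\sigma(Wh(x)+W'_a)$. Its logits $E_a(x)$, for $a\in\Sigma\cup\{\#\}$, are affine functions of $h(x)$. After the prefix $x$, the symbol $a$ has probability proportional to $2^{E_a(x)}$. The weight $R(w)$ is the product of these probabilities along $w\#$.

If the logits are bounded, then $\#$ always has probability at least some $\kappa>0$. In that case $R$ is consistent and $V(R)\le2/\kappa^2$. This covers the sigmoid and the hyperbolic tangent. It also covers GRUs and LSTMs, whose output vectors are bounded.

**Weighted Finite Automata (WFA).** A WFA with $s$ states computes $g(w)=\alpha A_{w_1}\cdots A_{w_n}\omega$, where $\alpha$ is a row vector, $\omega$ is a column vector and the $A_a$ are real $s\times s$ matrices. A disjoint union of WFAs computes the sum of their languages. Every matrix of the form $(g(x_iy_j))_{i,j}$ has rank at most $s$.

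**Probabilistic Finite Automata (PFA).** A PFA is a WFA with nonnegative weights in which the initial weights sum to $1$, as do the outgoing and final weights of each state. It satisfies $\|g\|_1\le1$. A PDFA is a PFA with one initial state and at most one transition for each state and letter.

**Layered automata.** A layered automaton of length $n$ is a WFA whose states form layers $0,\dots,n$. Initial weights lie in layer $0$, final weights lie in layer $n$, and each transition advances by one layer. Its *width* is the size of the largest layer. A function on $\Sigma^n$ with $M$ nonzero values can be *listed* in width $M$, using one path per string.

## 4 Approximation results for general weighted languages in finite support

In this section the alphabet is $\{0,1\}$ and the length $n\ge1$ is fixed.

### 4.1 Random rotations along a string

Fix a unit row vector $e\in\mathbb R^s$ and independent Haar-distributed orthogonal $s\times s$ matrices $U_1,\dots,U_n$. For a string $x$ of length $t\le n$, put
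$$\varphi(x)=e\,U_1^{x_1}\cdots U_t^{x_t}.$$
These are unit vectors. Whenever $|x|=|x'|$, orthogonality gives
$$\langle\varphi(xq),\varphi(x'q)\rangle=\langle\varphi(x),\varphi(x')\rangle.\tag{1}$$
Fix also $M\ge1$ and let $\Lambda=\log(2M)$. We call a vector *sparse* if it has at most $M$ nonzero entries.

The first lemma is a standard comparison with Gaussian matrices (see [18]).

**Lemma 4.1.** *If $U$ is Haar distributed and $Z$ is fixed, then $\mathbb E\exp\langle U,Z\rangle\le\exp\big(3\|Z\|_F^2/(2s)\big)$.*

*Proof.* A standard Gaussian matrix has a polar decomposition $G=UP$, in which $U$ is Haar distributed and independent of $P$. By symmetry, $\mathbb EP=mI$ for some $m$. We have $\mathbb E\operatorname{tr}P^2=s^2$ and $\mathbb E\operatorname{tr}P^4=s^2(2s+1)\le3s^3$. Hölder's inequality gives $s^2\le(ms)^{2/3}(3s^3)^{1/3}$, so $m^2\ge s/3$.

Since $\mathbb E[G\mid U]=mU$, Jensen's inequality gives
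$$\mathbb E\exp\langle U,Z\rangle\le\mathbb E\exp(\langle G,Z\rangle/m)=\exp\big(\|Z\|_F^2/(2m^2)\big).\qquad\blacksquare$$

The next lemma says that $\varphi$ rarely inflates a sparse vector. Its failure probability does not depend on $n$, because the potential in the proof charges each merge of two groups of strings to the smaller group.

**Lemma 4.2.** *If $z:\{0,1\}^n\to\mathbb R$ is sparse, then*
$$\Pr\Big[\big\|\textstyle\sum_xz(x)\varphi(x)\big\|^2>3\|z\|_2^2\Big]\le\exp\big(-s/(72\Lambda)\big).$$

*Proof.* Assume $\|z\|_2=1$. For $q$ of length $n-t$, let $m(q)$ be the number of strings in the support of $z$ that end with $q$, and put
$$S(q)=\sum_{|x|=t}z(xq)\varphi(x).$$
For $t\ge1$ we have $S(q)=S(0q)+S(1q)U_t$. When $m(q)\ge1$, let $\nu(q)=2-(\log m(q))/\Lambda$, which lies in $[1,2]$. Define
$$\Phi_t=\sum_{|q|=n-t,\ m(q)\ge1}\nu(q)\|S(q)\|^2 .$$
Then $\Phi_0=2$, and the squared norm in the statement is at most $\Phi_n$.

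Consider the step from $t-1$ to $t$. If only one of $m(0q)$ and $m(1q)$ is nonzero, the corresponding term does not change. Otherwise, name the two strings $q^-$ and $q^+$ so that $m(q^-)\le m(q^+)$. Then $\nu(q)\le\nu(q^-)-1/\Lambda$ and $\nu(q)\le\nu(q^+)$. Summing over these $q$ gives
$$\Phi_t-\Phi_{t-1}\le-D_t/\Lambda+\langle U_t,Z_t\rangle,$$
where
$$D_t=\sum_q\|S(q^-)\|^2,\qquad Z_t=2\sum_q\nu(q)S(1q)^{\top}S(0q).$$
Both $D_t$ and $Z_t$ are determined by $U_1,\dots,U_{t-1}$. By Cauchy–Schwarz, $\|Z_t\|_F^2\le16D_t\Phi_{t-1}$. For $\lambda>0$, Lemma 4.1 therefore gives
$$\mathbb E\big[\exp(\lambda(\Phi_t-\Phi_{t-1}))\mid U_1,\dots,U_{t-1}\big]\le\exp\Big(\lambda D_t\Big(\frac{24\lambda\Phi_{t-1}}s-\frac1\Lambda\Big)\Big).$$

Take $\lambda=s/(72\Lambda)$. The right side is at most $1$ whenever $\Phi_{t-1}\le3$. Hence $\exp(\lambda\Phi_t)$, stopped when $\Phi_t$ first exceeds $3$, is a supermartingale. By Markov's inequality, $\Phi_t$ ever exceeds $3$ with probability at most $\exp(2\lambda-3\lambda)$. ∎

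Now fix a string $v\in\{0,1\}^n$ and a number $u$ with $0<u\le s/(72\Lambda)$. Suppose we estimate $z(v)$ by the inner product of $\varphi(v)$ with $\sum_xz(x)\varphi(x)$. The error is
$$X(z)=\sum_{x\ne v}z(x)\langle\varphi(v),\varphi(x)\rangle .$$

**Lemma 4.3.** *If $z$ is sparse, then $|X(z)|\le5\|z\|_2\sqrt{u/s}$, except with probability at most $(n+2)\exp(-u)$.*

*Proof.* Assume $\|z\|_2=1$. Let $G_t$ be the set of strings whose last disagreement with $v$ is at position $t$, and let $S_t=\sum_{x\in G_t}z(x)\varphi(x_{:t-1})$. By (1),
$$X(z)=\sum_{t=1}^n\big\langle\varphi(v_{:t-1})U_t^{v_t},\ S_tU_t^{1-v_t}\big\rangle .$$
The $t$-th term has the form $\langle U_t,Z\rangle$, where $Z$ is determined by $U_1,\dots,U_{t-1}$ and $\|Z\|_F=\|S_t\|$. Applying Lemma 4.1 at each step gives, for every real $\lambda$,
$$\mathbb E\exp\Big(\lambda X(z)-\frac{3\lambda^2}{2s}\sum_t\|S_t\|^2\Big)\le1 .$$

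The strings of $G_t$ have distinct prefixes of length $t-1$, so Lemma 4.2 applies to each $S_t$. The sets $G_t$ are disjoint. Hence $\sum_t\|S_t\|^2\le3$, except with probability at most $n\exp(-u)$.

Taking $\lambda=\pm\tau s/9$, the probability that this bound holds and $|X(z)|>\tau$ is at most $2\exp(-\tau^2s/18)$. It remains to put $\tau=5\sqrt{u/s}$. ∎

We also need a version for vectors, in which the factor $\sqrt u$ disappears.

**Lemma 4.4.** *Let $F$ be a matrix whose rows are indexed by $\{0,1\}^n$ and which has at most $M$ nonzero rows. Suppose $\|F\|_F\le1$ and $\|F\|_{op}\le1/\sqrt u$. Then the vector*
$$Y=\sum_{x\ne v}\langle\varphi(v),\varphi(x)\rangle F(x,\cdot)$$
*satisfies $\|Y\|\le30/\sqrt s$, except with probability at most $4(n+3)\exp(-3u/4)$.*

*Proof.* Let $\theta$ be an independent standard Gaussian vector. Then $\langle Y,\theta\rangle=X(F\theta)$, and $F\theta$ is sparse.

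A $K$-Lipschitz function of $\theta$ exceeds its mean by $K\sqrt{2u}$ with probability at most $\exp(-u)$ [19, Theorem 5.6]. So $\|F\theta\|\le1+\sqrt2<3$ outside an event of that probability. Lemma 4.3 then gives
$$\Pr\big[|\langle Y,\theta\rangle|>15\sqrt{u/s}\big]\le(n+3)\exp(-u).\tag{2}$$

For $t\ge0$, a standard normal variable $N$ satisfies
$$\Pr[|N|\ge t]\ge\sqrt{2/\pi}\,\exp(-(t+1)^2/2)\ge\tfrac14\exp(-t^2).$$
Take $t=\sqrt u/2$. Conditionally on any value of $Y$ with $\|Y\|>30/\sqrt s$, the event in (2) has probability at least $\frac14\exp(-u/4)$. Dividing the bound in (2) by this number proves the claim. ∎

### 4.2 The approximation problem in finite support

**Problem.** *Given $f:\{0,1\}^n\to\mathbb R$ and $\varepsilon>0$, find a narrow layered automaton $g$ with $|f(v)-g(v)|\le\varepsilon$ for every $v$.*

If $\|f\|_2<\varepsilon$, the zero function is a solution.

**Theorem 4.5.** *If $\rho=\|f\|_2/\varepsilon\ge1$, there is a solution of width $O\big(\rho\sqrt{n\log(2\rho)}\big)$, with an absolute implied constant. The random construction below yields one with probability at least $1-4^{-n}$.*

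*Proof.* Scale so that $\|f\|_2=1$ and $\varepsilon=1/\rho$. Replace by zero every value of absolute value at most $\varepsilon/2$. It suffices to approximate the resulting function, still called $f$, within $\varepsilon/2$. Its support has at most $M=4\rho^2$ strings. Let $\Lambda=\log(2M)$.

If $\rho^2\le n\Lambda$, listing the support takes width at most $4\rho\sqrt{n\Lambda}$, and we are done. Otherwise, put
$$u=8n,\qquad s=\big\lceil1000\rho\sqrt{n\Lambda}\,\big\rceil .$$
Then
$$s\ge72\Lambda u\qquad\text{and}\qquad s\ge320\rho\sqrt u.\tag{3}$$

Call a prefix $x$ *heavy* if $\sum_yf(xy)^2>1/s$, and *light* otherwise. Define heavy and light suffixes symmetrically. There are at most $s$ heavy prefixes and at most $s$ heavy suffixes of each length.

Call a string $w$ of the support *separable* if both $w_{:c}$ and $w_{c:}$ are light for some $c\in\{0,\dots,n\}$. Fix one such cut $c(w)$ for each separable $w$. We build one automaton for the non-separable strings and one for the separable strings.

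**• Construction for the non-separable strings.** If such a string $w$ exists, then $\|f\|_2^2>1/s$, so the empty prefix and the empty suffix are heavy. Write $w=xay$, where $x$ is the longest heavy proper prefix of $w$ and $a$ is a letter. The suffix $y$ is heavy. Indeed, either $y$ is empty, or $xa$ is light, in which case $y$ cannot be light as well.

In layer $t$, place the heavy prefixes of length $t$ and the heavy suffixes of length $n-t$. Use transitions of weight $1$ of the form $x\xrightarrow{a}xa$ between prefixes and $ay\xrightarrow{a}y$ between suffixes. For each non-separable $w=xay$, add a transition $x\xrightarrow{a}y$ of weight $f(w)$. The empty prefix is initial and the empty suffix is final.

Every accepting path uses exactly one added transition and spells the corresponding string. So this automaton, of width at most $2s$, equals $f$ on the non-separable strings and vanishes elsewhere.

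**• Construction for the separable strings.** Take $\varphi$ as in Section 4.1. Using new independent Haar matrices, define for a suffix $y=y_{t+1}\cdots y_n$
$$\psi(y)=e\,(U'_n)^{y_n}\cdots(U'_{t+1})^{y_{t+1}} .$$
Writing $c=c(w)$ in each term, put
$$g(v)=\sum_{w\text{ separable}}f(w)\,\langle\varphi(v_{:c}),\varphi(w_{:c})\rangle\,\langle\psi(v_{c:}),\psi(w_{c:})\rangle .$$

This function has width $2s$. To see this, let $T_t=\sum_{c(w)=t}f(w)\varphi(w_{:t})^{\top}\psi(w_{t:})$, so that $g(v)=\sum_t\varphi(v_{:t})T_t\psi(v_{t:})^{\top}$. Start from $(\xi_0,\zeta_0)=(e,eT_0)$ and apply the linear updates
$$\xi_t=\xi_{t-1}U_t^{v_t},\qquad\zeta_t=\zeta_{t-1}(U'_t)^{-v_t}+\xi_tT_t .$$
Then $g(v)=\zeta_ne^{\top}$.

**• The error on one string.** Fix $v$. We gather all the cuts into a single matrix $F$, indexed by $\{0,1\}^n\times\{0,1\}^n$. For each separable $w$ with cut $c$, place the entry $f(w)$ at
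$$(x,y)=(w_{:c}\,v_{c:},\ v_{:c}\,w_{c:}).$$
All other entries are zero. The positions are distinct, because $w$ is the bitwise sum $x\oplus y\oplus v$. Thus $\|F\|_F\le1$. Moreover, $F(v,v)$ is the value that $g(v)$ should approximate: it equals $f(v)$ if $v$ is separable, and $0$ otherwise. By (1) and its mirror image,
$$g(v)=\sum_{x,y}F(x,y)\,\langle\varphi(v),\varphi(x)\rangle\,\langle\psi(v),\psi(y)\rangle.\tag{4}$$

For each string $w$ placed in row $x$, the light prefix $w_{:c(w)}$ is a prefix of $x$. The shortest of these light prefixes is therefore shared by all the strings in that row. Hence every row has squared norm at most $1/s$. By symmetry, so does every column.

Nonzero entries exceed $\varepsilon/2$ in absolute value, so every row and column has $\ell^1$ norm at most $2\rho/s$. The Schur test and (3) give $\|F\|_{op}\le2\rho/s\le1/\sqrt u$.

Let $Y$ be as in Lemma 4.4, and let $z=F(v,\cdot)+Y$. Write $X'$ for the analogue of $X$ with $\psi$ in place of $\varphi$. Then (4) becomes
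$$g(v)-F(v,v)=X(F(\cdot,v))+X'(z).$$
Outside their exceptional events, the lemmas give three bounds.

1. By Lemma 4.3, $|X(F(\cdot,v))|\le5\sqrt u/s$.
2. By Lemma 4.4, $\|z\|_2\le31/\sqrt s$.
3. The vector $z$ is sparse and independent of the matrices $U'_t$. By Lemma 4.3 applied to reversed strings, $|X'(z)|\le155\sqrt u/s$.

By (3), the error at $v$ is at most $160\sqrt u/s\le\varepsilon/2$, except with probability at most $6(n+3)\exp(-6n)$.

Summing over the $2^n$ strings $v$ gives a failure probability of at most $4^{-n}$. The union of the two automata has width at most $4s$. ∎

### 4.3 Lower bounds in finite support

A standard argument shows that the linear dependence on $\rho$ is optimal.

**Proposition 4.6.** *Let $n$ be even, and let $f(xy)=2\varepsilon(-1)^{x\cdot y}$ for $|x|=|y|=n/2$. Every solution has width at least $\rho/18$.*

*Proof.* Put $N=2^{n/2}$, so that $\rho=2N$. Let $H=((-1)^{x\cdot y})$ and $B=(g(xy))$. The rank of $B$ is at most the width $s$. Therefore
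$$\varepsilon N^2\le\langle B,H\rangle\le\sqrt s\,\|B\|_F\|H\|_{op}\le\sqrt s\cdot3\varepsilon N\cdot\sqrt N,$$
which gives $s\ge N/9$. ∎

Approximating the Hankel matrix $(f(xy))_{x,y}$ is not enough in general. For the indicator $\mathbf 1_w$ of one string of length $n$, this matrix is an identity matrix of size $n+1$ padded with zeros. Nearly orthogonal unit vectors approximate it within $1/3$ in rank $O(\log n)$. Automata need exponentially more states.

**Proposition 4.7.** *For all but $2^{n/2}$ strings $w\in\{0,1\}^n$, every WFA $g$ with $d_\infty(g,\mathbf 1_w)\le1/3$ has $\Omega(\sqrt{n/\log n})$ states.*

*Proof.* Suppose $g$ has at most $s\le n$ states. The functions $g_x:y\mapsto g(xy)$ form a bounded set spanning a space of dimension at most $s$. Among them, choose a basis whose determinant is, in absolute value, at least half the supremum. By Cramer's rule, every $g_x$ has coordinates in $[-2,2]$. This basis gives a WFA for $g$ in which $\alpha$, $\omega$ and all products of transition matrices have entries in $[-2,2]$.

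Round its weights to multiples of $n^{-10}$. In the maximum row sum norm, each exact product has norm at most $2n$, and each error matrix has norm at most $n^{-9}$. Expanding in the errors, a product of $n$ matrices changes by at most $2n((1+2n^{-8})^n-1)$. The values on $\{0,1\}^n$ therefore change by $o(1)$.

For large $n$, the rounded automaton still determines $w$, as the only string of length $n$ with value above $1/2$. There are $n^{O(s^2)}$ rounded automata. This is at most $2^{n/2}$ when $s\le c\sqrt{n/\log n}$ for a small constant $c$. ∎

## 5 Approximation results for consistent RNN-LMs

**Problem.** *Chebyshev approximation by a small automaton.*
**Instance:** A consistent language $f$ and a number $\varepsilon\in(0,1)$.
**Question:** How many states does a PDFA, a PFA or a WFA $g$ need in order that $d_\infty(f,g)\le\varepsilon$?

We begin with the folklore bound. Pruning by prefix probability is also used to search for most probable strings [20].

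**Theorem 5.1.** *A PDFA with at most $L(f)/\varepsilon+1$ states suffices.*

*Proof.* Let $\pi(x)=\sum_yf(xy)$. Since $\sum_x\pi(x)=L(f)$, at most $L(f)/\varepsilon$ strings satisfy $\pi(x)>\varepsilon$. Take these strings as states, start at the empty string, and add a sink that stops at once.

The state $x$ stops with probability $f(x)/\pi(x)$. It reads $a$ with probability $\pi(xa)/\pi(x)$, moving to $xa$ if that is a state and to the sink otherwise. If $w$ is a state, then $g(w)=f(w)$. Otherwise, let $x$ be the shortest prefix of $w$ with $\pi(x)\le\varepsilon$. Both $f(w)$ and $g(w)$ lie in $[0,\pi(x)]$. ∎

### 5.1 Approximation by weighted automata

**Theorem 5.2.** *Let $f$ be any weighted language with $V(f)\le V<\infty$, and let $0<\varepsilon\le V$. Put $r=\lceil\log(|\Sigma|+1)\rceil$ and $\ell=\log(2V/\varepsilon)$. There is an acyclic WFA $g$ with $d_\infty(f,g)\le\varepsilon$ and*
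$$O\Big(r^{1/3}\,(\ell V/\varepsilon)^{2/3}\Big)$$
*states. The implied constant is absolute.*

*Proof.* For $n=1,2,4,\dots$, let $C_n$ be the set of strings with $n/2<|w|+1\le n$, and let $m_n=\sum_{w\in C_n}|f(w)|$. Then $\sum_nn^2m_n\le4V$. We approximate $f$ on each $C_n$ by an automaton that vanishes outside $C_n$, and take the union.

If $m_n\le\varepsilon$, the zero function will do. The other classes satisfy $n^2<4V/\varepsilon$, so there are at most $2\ell$ of them. Fix one of these classes. Pad its strings with $\#$ to length $n$ and encode each symbol by $r$ bits. Extending by zero gives a function on $\{0,1\}^{rn}$.

List the $k$ values of largest absolute value. Each remaining value is at most $m_n/k$ in absolute value, so the remainder has $\ell^2$ norm at most $m_n/\sqrt k$. Apply Theorem 4.5 to the remainder. The total width is
$$k+O\Big(\frac{m_n}{\varepsilon\sqrt k}\sqrt{rn\ell}\Big).$$
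For $k=\lceil(rn\ell)^{1/3}(m_n/\varepsilon)^{2/3}\rceil$, this is $O(k)$.

To return to the alphabet $\Sigma$, keep only the layers $0,r,\dots,(n-1)r$, and multiply the matrices along the code of each letter. If $t+1>n/2$, give layer $tr$ the final weights obtained by reading the code of $\#^{n-t}$. Give the other layers final weight zero. The resulting WFA vanishes outside $C_n$, is within $\varepsilon$ of $f$ on $C_n$, and has
$$O(nk)=O\big((r\ell)^{1/3}(n^2m_n/\varepsilon)^{2/3}\big)$$
states.

By Hölder's inequality, the sum of $(n^2m_n)^{2/3}$ over the classes used is at most $(2\ell)^{1/3}(4V)^{2/3}$. The bound follows. ∎

An acyclic automaton has finite support. Its weights can therefore be made rational, by applying the theorem with $\varepsilon/2$ and rounding.

**Corollary 5.3.** *Let $R$ be a consistent RNN-LM with $V(R)\le V$. A WFA as in Theorem 5.2 can be extracted, with probability at least $2/3$, from at most $2L(R)/\varepsilon$ next-symbol distributions of $R$. The number of arithmetic operations and of samples of Haar matrices is polynomial in $|\Sigma|$ and $V/\varepsilon$.*

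*Proof.* Explore the tree of prefixes with $\pi(x)>\varepsilon/2$, as in Theorem 5.1. The restriction of $R$ to these strings is within $\varepsilon/2$ of $R$. Apply the construction of Theorem 5.2 to this explicit list, with error $\varepsilon/2$. Theorem 4.5 is used at distinct lengths $rn$, so the total failure probability is at most $\sum_{j\ge1}4^{-j}=1/3$. ∎

The guarantee holds on all of $\Sigma^*$, and the procedure never has to compute a Chebyshev distance.

### 5.2 Optimality of the two exponents

We construct two models in which the second half of a string tends to mirror the first. In both, for every $k\ge1$, the strings $x\in\{0,1\}^k$ have distinct partners $x^*$ such that
$$f(xx^*)\ge\mu_k2^{-k},\qquad\sum_{x'\in\{0,1\}^k}f(xx'^*)\le2^{-k}.\tag{5}$$

**• Construction of a language $P$.** Let $x^*$ be the reversal of $x$. Put $P(xx^*)=ck^{-4}2^{-k}$ for $|x|=k\ge1$, and $P=0$ elsewhere, where $c$ normalizes the sum. Then $V(P)<\infty$, and (5) holds with $\mu_k=ck^{-4}$.

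**• Construction of an RNN-LM $R_K$.** The alphabet is $\{0,1,\bar0,\bar1\}$, and $K$ is a positive integer. There are four ReLU neurons, initially zero. Write $S=h_1+h_2-h_3$. For $b\in\{0,1\}$, the updates are
$$\begin{aligned}
\text{on }b:&\quad h\leftarrow\mathrm{ReLU}\big(\tfrac S4+\tfrac{2b+1}4,\ \ 4S-4,\ \ 4S-4,\ \ 0\big),\\
\text{on }\bar b:&\quad h\leftarrow\mathrm{ReLU}\big(\tfrac S4-1,\ \ 4S-2b-1,\ \ 4S-2b-2,\ \ 1\big).
\end{aligned}$$
The logits are
$$E_0=E_1=6K(1-h_4),\qquad E_{\bar1}=-E_{\bar0}=K(8S-5),\qquad E_\#=0 .$$

This is the stack encoding of Siegelmann and Sontag [21]. The value $S$ always stays in $[0,1]$. The letter $b$ pushes $b$, and $\bar b$ undoes that push. We have $8S-5\le-1$ when the top symbol is $0$, and $8S-5\ge1$ when it is $1$. All logits lie in $[-5K,6K]$, so every symbol has probability at least $\kappa=2^{-11K}/5$. In particular, $R_K$ is consistent and $V(R_K)<\infty$.

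Let $x^*$ be the reversal of $x$ with every letter barred, and put $\beta=1+2^{2-K}$. Along $xx^*\#$, each letter of $x$ has probability between $1/(2\beta)$ and $1/2$. The first letter of $x^*$ and the end marker each have probability at least $\kappa$. Every other letter of $x^*$ has probability at least $1/\beta$, since its logit is at least $K$ and the four others are at most $0$. So (5) holds with $\mu_k=\kappa^22^{-\gamma k}$, where $\gamma=2\log\beta$ tends to $0$ as $K$ grows.

**Proposition 5.4.** *Let $H=(f(x_iy_j))$ be a nonnegative $N\times N$ matrix with diagonal entries at least $d$ and row sums at most $p$. Let $g$ be a WFA with $s$ states such that $d_\infty(f,g)\le\varepsilon\le d/2$.*

1. *If the strings $x_iy_j$ are distinct, then $s\ge N^2d^2/(8p\|g\|_1)$.*
2. *If $\varepsilon\le p/\sqrt N$, then $s\ge Nd^2/(16p^2)$.*

*Proof.* The matrix $B=(g(x_iy_j))$ has rank at most $s$ and trace at least $Nd/2$. The trace is at most the sum of the singular values, so $(Nd/2)^2\le s\|B\|_F^2$.

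In the first case, the entries of $B$ are at most $2p$ in absolute value, so $\|B\|_F^2\le2p\|g\|_1$. In the second case, $\|B\|_F\le\|H\|_F+N\varepsilon\le2p\sqrt N$. ∎

**Theorem 5.5.** *The following lower bounds hold as $\varepsilon\to0$.*

1. *To be within $\varepsilon$ of $P$, a PFA needs $\tilde\Omega(\varepsilon^{-1})$ states and a WFA needs $\tilde\Omega(\varepsilon^{-2/3})$ states.*
2. *For every $\eta>0$, there is a consistent ReLU RNN-LM with four neurons, rational weights and bounded logits for which a PFA needs $\Omega(\varepsilon^{-1+\eta})$ states and a WFA needs $\Omega(\varepsilon^{-2/3+\eta})$ states.*

*Proof.* Apply Proposition 5.4 to (5), with $N=2^k$, $p=2^{-k}$ and $d=\mu_k2^{-k}$. If $\varepsilon\le\mu_k2^{-k-1}$, a PFA needs at least $\mu_k^22^k/8$ states. If in addition $\varepsilon\le2^{-3k/2}$, a WFA needs at least $\mu_k^22^k/16$ states. In each case, take the largest admissible $k$.

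For $P$, this gives $\Omega(\varepsilon^{-1}/\log^{12}\varepsilon^{-1})$ and $\Omega(\varepsilon^{-2/3}/\log^8\varepsilon^{-1})$ respectively.

For $R_K$ with $\gamma<1/2$, it gives $\Omega(\varepsilon^{-(1-2\gamma)/(1+\gamma)})$ and $\Omega(\varepsilon^{-2(1-2\gamma)/3})$. Choosing $K$ large finishes the proof. ∎

**Remarks:**

- **The saving requires giving up normalization.** The lower bound for PFAs used only $\|g\|_1\le1$. It therefore holds for every WFA that computes a probability distribution, even one with negative weights. More generally, a WFA with $\tilde O(\varepsilon^{-2/3})$ states within $\varepsilon$ of $P$ must have $\|g\|_1=\tilde\Omega(\varepsilon^{-1/3})$.

- **The Euclidean and spectral norms show no saving.** The Hankel matrix of $P$ contains $\mu_k2^{-k}I_{2^k}$ as a submatrix. By the Eckart–Young theorem, every WFA with $s$ states has spectral error $\tilde\Omega(1/s)$ and $\ell^2$ error $\tilde\Omega(1/\sqrt s)$. The PDFA of Theorem 5.1 already attains the latter rate, because $\|f-g\|_2^2\le2d_\infty(f,g)$ for distributions.

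- **Some condition on lengths is needed.** Let $0<\theta<1$. Put $f(a^n)=cn^{-\theta}$ when $n$ is a power of two, and $f=0$ elsewhere, with $c$ normalizing the sum. All moments of order below $\theta$ are finite. For such an $n\ge4$, take $x_i=a^i$ and $y_i=a^{n-i}$ for $0\le i<n/2$, so that $H=cn^{-\theta}I$. At $\varepsilon=cn^{-\theta-1/2}$, Proposition 5.4 requires $n/32=\Omega(\varepsilon^{-2/(2\theta+1)})$ states. This exponent exceeds $2/3$.

## 6 Conclusion and perspectives

We have determined, up to logarithmic factors, the worst-case number of states needed to approximate a language model of finite length variance in Chebyshev distance. The three classes of automata share the undecidability results of [1], but here they separate. The exponent is $1$ for PDFAs and PFAs, and $2/3$ for WFAs. The saving concerns the number of states only: our automata have dense transition matrices and need not have fewer parameters than a prefix tree.

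Several questions remain open. A finite second moment of the length gives the exponent $2/3$, and no moment of order below $1$ does. Is a finite mean enough? Can the indicator of every string of length $n$ be approximated within $1/3$ using $\tilde O(\sqrt n)$ states, matching Proposition 4.7? What are the exponents for unnormalized WFAs with nonnegative weights, and for the $\ell^p$ distances with $2<p<\infty$?
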